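# Guaranteeing a Region of Attraction Within a Voltage Band in DC Microgrids: A Second-Order Load Tolerance Suffices, and This Order Is Optimal Unless P = NP

Claude

*Autonomous unpublished manuscript*

**Abstract.** Constant power loads (CPLs) can destabilize a DC microgrid, so its set-points should place the whole operating range inside the region of attraction (ROA). Available design conditions are only sufficient, and it is not known how many good designs they discard. This paper determines the order of the unavoidable loss when the load voltages must also stay in a band $1\pm\epsilon$, with $\epsilon<1/3$, and the loads may vary arbitrarily within given intervals. We first derive linear constraints on the operating point from two circuit simulations per load. Every design that satisfies them keeps the band and converges exponentially once the loads are nominal. Conversely, they are satisfied by every design that keeps the band, with some margin, under an additional time-varying relative load error of $O(\epsilon^2)$. This tolerance does not depend on size, topology or impedances. It is about 1% for a ±10% band and loads that may switch off. For strictly damped networks with polynomially bounded data, the constraints can be generated to any fixed accuracy in polynomial time. We then prove that verifying a design with tolerance $\epsilon^2/100$ is NP-hard on the same class. Finally, we give convex constraints for the joint design of set-points and centralized linear feedback. For constant loads, these are also exact up to a tolerance of $O(\epsilon^2)$.

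## I. Introduction

DC microgrids connect photovoltaic units, storage and electronic loads with few conversion stages. Many of their loads are regulated to draw constant power. Such a load takes more current when its voltage falls, which reduces the damping of the network. An operator therefore needs to know which set-points allow recovery from a prescribed range of disturbances.

Local stability has been included in optimal power flow (OPF) under load uncertainty [2]. Transient stability has been studied with quadratic Lyapunov functions [3] and with the Brayton–Moser potential [4], [5]. In [5], a sufficient capacitor size for unknown topologies is compared with a necessary one, and a gap remains. More recent work treats fluctuating loads [6], dissipativity-based co-design [7], and voltage containment and safety [8], [9]. For AC systems, [10] certifies operational limits under bounded disturbances by peak-to-peak gains.

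The starting point of this paper is the work of Liu, Zhang, Conejo and Qiu [1]. They show that a linear constraint on the operating point places a prescribed box inside the ROA, and they add this constraint to an OPF.

Three questions remain. First, the conservativeness of the constraint in [1] is measured only for one bus. Its authors find the comparison intractable for 14 buses and expect the loss to grow with size. To our knowledge, none of the conditions above comes with a network-independent bound on this loss. Second, it is not known how much conservativeness an efficient method must have. Third, [1] observes that designing droop gains together with set-points helps, but leads to non-convex bilinear terms.

This paper addresses these questions for microgrids whose transient voltages must stay in a band. Inside the band, a CPL is exactly a bilinear element with a slightly modified power. The worst case of the bilinear network is an affine function of the initial state and the set-points, and one adjoint simulation per voltage limit computes it. The change of model can be reversed, which gives necessity. It also applies to extrapolations of trajectories, which gives convergence.

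Several ingredients are known.

- The approximation $1/v\approx 2-v$ is used in linear power flow [11], and its worst ratio on an interval is the Kantorovich constant.
- Linear value functions are known for positive linear and bilinear systems [12], [13]. We use the same mechanism, although our networks are not positive systems.
- Describing safe sets by linear inequalities, and scaling convex invariant sets, are standard in set-theoretic control [14], [15].
- Our feedback result builds on peak-to-peak control and its converse theorems [16], [17], and on the Youla parametrization [18].

The contributions of this paper are as follows.

- We give linear constraints that are sufficient for keeping the band and for a guaranteed ROA, and necessary up to an explicit second-order load tolerance (Theorem 1).
- We generate finitely many such constraints, with rigorous error control, in polynomial time for strictly damped networks with polynomially bounded data (Theorem 2).
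- We prove that the order of the tolerance cannot be improved on that class unless P = NP (Theorem 3).
- We give convex constraints for the joint design of set-points and centralized linear feedback, with a second-order tolerance for constant loads (Theorem 4).

Section II introduces the model, and Section III states the problem. Section IV presents the main results. Section V gives two analytical case studies, and Section VI concludes. The longer proofs are in the appendices.

## II. Preliminary

### A. Notation

For a vector $y$, $[y]$ is the diagonal matrix with diagonal $y$. The operations $\odot$, $\oslash$ and $|\cdot|$ act entrywise, as do vector inequalities and expressions such as $2-v$. The all-ones vector is $\mathbf 1$, and $e_k$ is a coordinate vector. For a box $\mathcal S$ and scalars $0\le a\le b$, we define the box

$$[a,b]\,\mathcal S=\{\theta\odot p:\ p\in\mathcal S,\ a\le\theta_k\le b\ \text{for all }k\}.$$

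### B. DC Microgrid Model

We use the model of [1], with time-varying loads. Lines are series RL branches, each bus has a shunt capacitor and possibly a shunt resistor, and each source is a voltage set-point behind a resistance. The state $x\in\mathbb R^n$ collects line currents and bus voltages, and

$$D\dot x=Ax+Eu+B\,(p(t)\oslash v),\qquad v=B^\top x. \tag{1}$$

Here $D$ is positive diagonal, and $A$ is a skew-symmetric matrix minus a nonnegative diagonal matrix. The vector $u$ contains the set-points. The columns of $B$ are the coordinate vectors of the $n_\ell$ load voltages.

The injection $p(t)$ is any measurable function with values in a compact box $\mathcal P$. Negative entries are loads, and positive entries are constant power sources. The nominal injection is $p^0\in\mathcal P$. Constant loads correspond to $\mathcal P=\{p^0\}$.

**Assumption 1.** The matrix $D^{-1}A$ is Hurwitz, and no entry of $p^0$ is zero.

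This assumption is in force throughout. Its first part says that the network is stable when the CPLs are removed.

### C. OPF

An operating point $x^e$ satisfies the power flow equation

$$Ax^e+Eu+B\,(p^0\oslash v^e)=0,\qquad v^e=B^\top x^e. \tag{2}$$

An OPF minimizes a generation cost over $(x^e,u)$, subject to (2) and to steady-state operational constraints. Our results do not depend on the form of the cost or of those constraints.

## III. Problem Statement

As in [1], a disturbance may leave the state anywhere in the operating range

$$\mathcal X^{\rm o}=\{x:\ |x-x^e|\le\bar x\},\qquad \bar x>0.$$

Load voltages are measured in per unit and must stay in the *band* $[1-\epsilon,1+\epsilon]$. Fix $\delta$ with $0<\epsilon<\delta<1$. A *design* is a pair $(x^e,u)$ that satisfies (2) and

$$\frac{1+\epsilon}{1+\delta}\le v^e\le\frac{1-\epsilon}{1-\delta}. \tag{3}$$

Condition (3) says that every voltage in the band differs from $v_k^e$ by at most $\delta v_k^e$. If $\epsilon<1/3$ and $\delta=2\epsilon/(1-\epsilon)$, it holds for every $v^e$ in the band, so it is no restriction.

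For a box $\mathcal S$ of injections, let $J(\mathcal S)$ be the supremum of $\|v(t)-\mathbf 1\|_\infty$. The supremum runs over all $x(0)\in\mathcal X^{\rm o}$, all $p(t)\in\mathcal S$, and all $t\ge0$ for which the solution of (1) exists.

**Definition 1.** A design is *safe for* $\mathcal S$ if $J(\mathcal S)<\epsilon$.

The solutions of a safe design exist for all time, because the load currents are bounded.

**Definition 2.** A design has a *guaranteed ROA* if there are $c_1,c_2>0$ with the following property. Whenever $x(0)\in\mathcal X^{\rm o}$, $p(t)\in\mathcal P$, and $p(t)=p^0$ for $t\ge t_0$,

$$\|x(t)-x^e\|\le c_1e^{-c_2(t-t_0)}\|x(t_0)-x^e\|,\qquad t\ge t_0.$$

Taking $t_0=0$ shows that $\mathcal X^{\rm o}$ lies in the ROA, which is the requirement of [1].

We seek a tractable condition that implies both properties for $\mathcal P$. We measure its conservativeness by a *load tolerance*: the condition must accept every design that is safe for a slightly larger box. Our larger box is

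$$\mathcal P^+=\Big[1-\delta^2,\ \frac1{1-\epsilon^2}\Big]\mathcal P. \tag{4}$$

**Remark 1.** For $\epsilon=0.1$ and $\delta=0.16$, condition (3) allows all steady-state voltages in $[0.95,1.05]$. The tolerance is then about $-2.6\%$ and $+1\%$. If $0\in\mathcal P$, then $\mathcal P^+=\mathcal P/(1-\epsilon^2)$ for every $\delta$, so only the 1% remains.

## IV. Transient Stability Analysis and Control

The analysis has three steps. We replace the CPLs by bilinear elements, solve the worst-case problem for the bilinear network, and transfer the solution back to (1).

### A. Bilinear System

Consider

$$D\dot x=Ax+Eu+B[q(t)](2-v),\qquad q(t)\in\mathcal Q:=\Big[\frac{1-\delta^2}{1-\epsilon^2},\ \frac1{1-\epsilon^2}\Big]\mathcal P. \tag{5}$$

**Lemma 1.** The following statements hold on any time interval on which all load voltages involved lie in the band.

a) A solution of (1) with $p(t)\in\mathcal P$ solves (5).

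b) A solution of (5) solves (1) for some $p(t)\in\mathcal P^+$.

c) Let $x^r$ and $x$ solve (1) with the same $p(t)\in\mathcal P$, and let the load voltages of $x^r$ obey the bounds in (3). Then $\hat x=x^r+M(x-x^r)$ solves (5) for every constant $M\ge1$.

*Proof.* The equation $p_k/v_k=q_k(2-v_k)$ means $p_k=q_kv_k(2-v_k)$. In the band, $v_k(2-v_k)\in[1-\epsilon^2,1]$. This proves a) and b).

For c), fix a load bus. Let $a$, $b$ and $w$ be its voltages under $x^r$, $x$ and $\hat x$, so that $b$ lies between $a$ and $w$. The current injected in the equation for $\hat x$ is $p_k$ times

$$\frac1a+M\Big(\frac1b-\frac1a\Big)=\frac1a-\frac{w-a}{ab}.$$

For fixed $a$ and $w$, the last expression is monotone in $b$. It therefore lies between its values at $b=a$ and $b=w$, which are $(2a-w)/a^2$ and $1/w$. It remains to show that

$$\frac{1-\delta^2}{1-\epsilon^2}(2-w)\le\frac{2a-w}{a^2}\le\frac1w\le\frac{2-w}{1-\epsilon^2}.$$

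The last inequality was noted above. The middle one follows from

$$\frac{2a-w}{a^2}=\frac1w\Big(1-\frac{(w-a)^2}{a^2}\Big).$$

This identity and (3) also give the first inequality at $w=1\pm\epsilon$, where $1/w=(2-w)/(1-\epsilon^2)$. Both sides of the first inequality are affine in $w$, so it holds on the whole band. ∎

### B. Adjoint Condition

Write $\mathcal Q=\prod_k[q_k^-,q_k^+]$, and define $\psi_k(y)=\max\{q_k^-y_k,\ q_k^+y_k\}$. For each of the $2n_\ell$ voltage limits $j=(k,\pm)$, let $z_j(s)$ solve

$$D\dot z_j=A^\top z_j-B\,\psi(B^\top z_j),\qquad Dz_j(0)=\pm Be_k. \tag{6}$$

The right-hand side is globally Lipschitz, and it does not depend on the design. Up to a reversal of the line currents, (6) is the original circuit with zero set-points and a piecewise-linear resistor in place of each CPL. It is excited by a unit charge at bus $k$.

Define

$$\phi_j(s,x)=z_j(s)^\top Dx\mp1+\int_0^s\Big(z_j(\sigma)^\top Eu+2\,\mathbf 1^\top\psi(B^\top z_j(\sigma))\Big)d\sigma,$$

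and let $W(x)=\sup_{j,\,s\ge0}\phi_j(s,x)$. Since $\phi_j(0,x)=\pm(v_k-1)$, we have $W(x)\ge\|v-\mathbf 1\|_\infty$.

By (6),

$$\partial_s\phi_j(s,x)=z_j^\top(Ax+Eu)+\psi(B^\top z_j)^\top(2-v). \tag{7}$$

Hence, along any solution of (5), with $y=B^\top z_j(T-t)$,

$$\frac{d}{dt}\phi_j(T-t,x(t))=-\sum_i\big(\psi_i(y)-q_iy_i\big)(2-v_i). \tag{8}$$

In the band, both factors in each summand are nonnegative. The choice of $q_i$ that makes the first factor zero does not depend on the state. This is why the worst case is affine.

**Lemma 2.**

a) Let $x(t)$ be a continuous curve with $W(x(0))<\epsilon$. Suppose that it solves (5) until a load voltage first reaches the boundary of the band. Then the boundary is never reached, and for all $j$ and all $s,t\ge0$,

$$\phi_j(s,x(t))\le\phi_j(s+t,x(0)). \tag{9}$$

b) For every $j$, $s$ and $x(0)$, some solution of (5) satisfies $\phi_j(0,x(s))=\phi_j(s,x(0))$.

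*Proof.* Up to the first boundary time, integrating (8) with $T=s+t$ gives (9). Therefore

$$\|v(t)-\mathbf 1\|_\infty\le W(x(t))\le W(x(0))<\epsilon,$$

so there is no such time.

For b), take $T=s$. Choose $q_i(t)=q_i^+$ when $y_i\ge0$, and $q_i(t)=q_i^-$ otherwise. The right-hand side of (8) then vanishes. ∎

Maximizing $W$ over $\mathcal X^{\rm o}$ gives our condition:

$$\boxed{\,J^*:=\sup_{j,\ s\ge0}\Big\{\phi_j(s,x^e)+|Dz_j(s)|^\top\bar x\Big\}<\epsilon.\,} \tag{10}$$

Each expression in braces is affine in $(x^e,u)$.

### C. Nonlinear System Condition

We first treat the voltage band.

**Proposition 1.** If $J^*<\epsilon$, then $J(\mathcal P)\le J^*$. If $J(\mathcal P^+)<\epsilon$, then $J^*\le J(\mathcal P^+)$.

*Proof.* The first statement follows from Lemmas 1a) and 2a).

For the second, fix $j$, $s$ and $x(0)\in\mathcal X^{\rm o}$, and take the solution from Lemma 2b). It starts strictly inside the band. While it remains there, it solves (1) with injections in $\mathcal P^+$, so $\|v-\mathbf 1\|_\infty\le J(\mathcal P^+)<\epsilon$. It therefore never reaches the boundary, and

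$$\phi_j(s,x(0))=\phi_j(0,x(s))\le J(\mathcal P^+).\qquad∎$$

No further condition is needed for convergence. Let $\mathcal R$ be the set of states that (1) can reach from $\mathcal X^{\rm o}$ with $p(t)\in\mathcal P$.

**Proposition 2.** If $J^*<\epsilon$, there are $c_1,c_2>0$ with the following property. Let $x^r$ and $x$ solve (1) with the same $p(t)\in\mathcal P$ and with initial states in $\mathcal R$. If the load voltages of $x^r$ always obey the bounds in (3), then

$$\|x(t)-x^r(t)\|\le c_1e^{-c_2t}\|x(0)-x^r(0)\|.$$

The proof is in Appendix A. It shows that the factor $M$ in Lemma 1c) can be increased geometrically over time while the extrapolated trajectory stays in the band. The difference $x-x^r$ must then shrink at the same rate.

### D. Control Synthesis

The *control synthesis problem* is the OPF with (3) and (10) added. Let $\mathrm{cost}^*$ be its infimum. Let $\mathrm{cost}(\mathcal S)$ be the infimum over all OPF-feasible designs that are safe for $\mathcal S$.

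**Theorem 1.** Let Assumption 1 hold, and let $0<\epsilon<\delta<1$.

a) Every design that satisfies (10) is safe for $\mathcal P$ and has a guaranteed ROA.

b) Every design that is safe for $\mathcal P^+$ satisfies (10).

In particular, $\mathrm{cost}(\mathcal P)\le\mathrm{cost}^*\le\mathrm{cost}(\mathcal P^+)$.

*Proof.* Apply Proposition 1. Then apply Proposition 2 with $x^r\equiv x^e$ and time origin $t_0$. ∎

Combining the two parts shows that keeping the band under the tolerance (4) already forces exponential stability.

To compute with (10), we need finitely many constraints. Call rational data *$N$-bounded* if:

- all dimensions, and all entries of $D$, $A$, $E$, $\bar x$ and the vectors in $\mathcal P$, are at most $N$ in absolute value;
- all $D_{ii}$, $\bar x_i$ and $|p_k^0|$ are at least $1/N$;
- the network is strictly damped, with $A+A^\top\preceq-I/N$.

A design is $N$-bounded if its entries are at most $N$ in absolute value.

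**Algorithm 1.** Design of set-points with a guaranteed ROA.

*Input:* $N$-bounded data, $\epsilon$, $\delta$, and an accuracy $\mu\in(0,1)$.

*Output:* a design $(x^e,u)$, or a report of infeasibility.

1. Form $\mathcal Q$ and $\psi$.
2. Integrate (6) for each $j$, with the Euler scheme and stopping rule of Appendix B.
3. Form the affine functions in (10) at the grid points, and call their maximum $\hat J(x^e,u)$.
4. Solve the OPF over $N$-bounded designs with the linear constraints $\hat J\le\epsilon-2\mu$.

**Theorem 2.** Fix rational $\epsilon$ and $\delta$. For $N$-bounded data, Steps 1–3 take time polynomial in $N$, $1/\mu$ and the input length. They either report correctly that no $N$-bounded design satisfies (10), or they return $\hat J$ such that every $N$-bounded design satisfies

$$\big|\min\{\hat J,\epsilon\}-\min\{J^*,\epsilon\}\big|\le\mu.$$

The proof is in Appendix B. Thus every feasible point of Step 4 is safe and has a guaranteed ROA. Moreover, every $N$-bounded design with $J(\mathcal P^+)\le\epsilon-3\mu$ satisfies the added constraints. The time bound does not cover Step 4, which retains the non-convex equation (2).

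### E. Optimality of the Tolerance

Theorem 2 verifies a design efficiently when the loads are allowed to be larger by the factor $1/(1-\epsilon^2)$. The next result shows that the order $\epsilon^2$ is needed.

**Theorem 3.** Fix rational $0<\epsilon\le1/3$ and $\delta\in(\epsilon,1)$. There is $\mu>0$ for which the following problem is NP-hard. The input is a microgrid and a design, both $N$-bounded with $N$ polynomial in $n$, and $p^0<0$. The task is to distinguish between two cases:

a) $J(\{p^0\})>\epsilon$, so the band is violated with constant nominal loads;

b) $J\big([0,1+\epsilon^2/100]\{p^0\}\big)\le\epsilon-\mu$, and the design has a guaranteed ROA for this load box.

The proof is in Appendix C. The result applies both to constant loads, $\mathcal P=\{p^0\}$, and to loads that may switch off, $\mathcal P=[0,1]\{p^0\}$. It rules out every polynomial-time verification method with the smaller tolerance, unless P = NP.

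### F. Feedback Co-Design

We now let the set-points respond to measurements $Hx$:

$$u(t)=u^e+\Delta u(t),\qquad \Delta u=\mathcal K\,H(x-x^e).$$

Here $(x^e,u^e)$ satisfies (2), and $\mathcal K$ is a finite-dimensional linear time-invariant controller with zero initial state. A change of droop gains is a special case when the source-bus voltages are measured. We impose no communication structure on $\mathcal K$, and (3) is not needed.

Let $a_l^\top(x,u)\le b_l$ be a finite list of limits. It includes the band, and it may include current and set-point limits. In this subsection, *safe* means that all limits hold with a uniform positive margin. In Definition 2, the state now includes that of the controller. The load box is

$$\mathcal P_\rho=\{p:\ |p-p^0|\le\rho|p^0|\}.$$

With $\xi=x-x^e$, consider the linear plant

$$D\dot\xi=(A-B[p^0]B^\top)\xi+E\Delta u+B[p^0]\omega. \tag{11}$$

Suppose it can be stabilized from $H\xi$. Its internally stabilizing controllers are then parametrized by the stable proper rational matrices $\Theta$, and every closed-loop transfer matrix is affine in $\Theta$ [18]. Let $\Psi_\Theta(t)$ map $\xi(0)$ to $(\xi(t),\Delta u(t))$ when $\omega=0$. This is the impulse response from an input added to $\dot\xi$, so it is affine in $\Theta$.

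Set

$$\Lambda=\frac1{(1-\epsilon)^2}-1,\qquad \bar\omega=\frac{\rho}{1-\epsilon}+\epsilon\Lambda,\qquad \rho^+=\frac{1+\epsilon}{1-\epsilon}\Big(\rho+\frac{3-2\epsilon}{1-\epsilon}\,\epsilon^2\Big).$$

For every $l$, impose

$$a_l^\top(x^e,u^e)+\sup_{t\ge0}\Big\{|\Psi_\Theta(t)^\top a_l|^\top\bar x+\bar\omega\int_0^t\big\|[p^0]B^\top D^{-1}\Psi_\Theta(s)^\top a_l\big\|_1ds\Big\}<b_l. \tag{12}$$

These constraints are jointly convex in $(x^e,u^e,\Theta)$.

**Theorem 4.** Let $0<\epsilon<1$ and $\rho\ge0$, and let $(x^e,u^e)$ satisfy (2).

a) If (12) holds, the corresponding closed loop is safe for $\mathcal P_\rho$ and has a guaranteed ROA.

b) Suppose that some linear controller, of any order, makes the closed-loop Jacobian at the operating point Hurwitz and is safe for $\mathcal P_{\rho^+}$. Then it stabilizes (11), and its parameter $\Theta$ satisfies (12).

The proof is in Appendix D. For constant loads, $\rho^+=O(\epsilon^2)$, and it is below 4% at $\epsilon=0.1$. For varying loads there is an additional term of order $\epsilon\rho$, which Theorem 1 avoids.

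The functions $t^ie^{-t}$ span a dense subspace of $L_1[0,\infty)$, and the inequalities (12) are strict. Hence it suffices to search over parameters whose impulse response is a direct feedthrough plus a finite combination of these functions. We do not bound the number of terms needed.

### G. Discussions

*1) Other final loads.* Suppose $\delta\ge2\epsilon/(1-\epsilon)$ and (10) holds. Then Proposition 2 applies to any two trajectories in $\mathcal R$ that have the same loads. If the load settles at any value in $\mathcal P$, comparing $x(t)$ with its time shifts shows that $x(t)$ converges exponentially to an equilibrium.

*2) Error in voltage for constant loads.* Let $\mathcal P=\{p^0\}$ and $J^*<\epsilon$. Integrate (8) along the true trajectory that starts at the vertex of $\mathcal X^{\rm o}$ maximizing $\phi_j(s,\cdot)$. Since $q_k^+-q_k^-=\delta^2|p_k^0|/(1-\epsilon^2)$, this gives

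$$0\le J^*-J(\{p^0\})\le\frac{\delta^2}{1-\epsilon}\max_j\int_0^\infty|p^0|^\top|B^\top z_j(s)|\,ds.$$

The adjoint solutions thus also bound the conservativeness in volts, without any load variation.

*3) Scope.* Theorem 1 uses no property of $A$ other than Assumption 1, so linear converter dynamics can be included. The necessity statements concern designs that keep the band, and they allow arbitrarily fast load errors. They do not describe trajectories that leave the band and later return. For wide bands the tolerance is large, for example $+33\%$ at $\epsilon=1/2$.

## V. Case Studies

Both studies are analytical.

### A. Conservativeness

Consider one bus with $C\dot v=(u-v)/R+p/v$, $\mathcal P=[-P,0]$ and $\epsilon\le1/3$. Let $\mathcal X^{\rm o}$ lie strictly inside the band. We show that safety and (10) are both equivalent to

$$1-\epsilon+\frac{RP}{1-\epsilon}<u<1+\epsilon. \tag{13}$$

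The adjoint is scalar and keeps its sign. The extremal values of $q$ are therefore the constants $0$ and $-P/(1-\epsilon^2)$. Under (13), both resulting vector fields point strictly inward at both ends of the band. Lemma 2b) then gives (10), and hence safety.

Conversely, let the design be safe. Holding $p=0$ gives $u<1+\epsilon$. Holding $p=-P$ gives an equilibrium $v$ strictly inside the band, with $RP/v=u-v<2\epsilon\le1-\epsilon$. Therefore

$$u-(1-\epsilon)-\frac{RP}{1-\epsilon}=(v-1+\epsilon)\Big(1-\frac{RP}{v(1-\epsilon)}\Big)>0.$$

In this example, (10) has no conservativeness.

### B. Sensitivity Regarding Network Size

The method of [1] needs an ellipsoid $\{\xi:\xi^\top S\xi\le1\}$ that contains $\mathcal X^{\rm o}-x^e$ and on which all load voltages are positive [1, Lemma 3]. Averaging over the vertices of the box gives $\sum_iS_{ii}\bar x_i^2\le1$. The ellipsoid contains $-e_i/\sqrt{S_{ii}}$, so $S_{ii}>(x_i^e)^{-2}$ for each load-voltage coordinate. Writing $\bar v=B^\top\bar x$, we obtain

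$$\sum_{k=1}^{n_\ell}(\bar v_k/v_k^e)^2<1.$$

For a fixed disturbance size, the highest steady-state voltage must therefore grow at least like $\sqrt{n_\ell}$. This holds for every such ellipsoid, however small the loads are. With the limits of the 14-bus study in [1], namely $\bar v_k=0.18$ and $v_k^e\le1.1$, no network with 38 or more loads can be certified in this way.

Condition (10) has no such limit. Take $\epsilon=0.2$, $\bar v=0.18$, $p^0=-P$, $RP=0.05$, $v^e=1$ and $u=1.05$ in Section V-A. Then (13) holds, and any number of uncoupled copies of this feeder satisfies (10).

## VI. Conclusion

This paper quantifies the conservativeness needed to guarantee an ROA within a voltage band. Linear constraints on the operating point are sufficient, and they are necessary up to a second-order, time-varying load tolerance that is the same for every network. For strictly damped networks with polynomially bounded data, they can be generated efficiently, and a tolerance of smaller order makes verification NP-hard. For constant loads, a tolerance of the same order makes the stability constraints of feedback co-design convex. The best constant in the tolerance, rate-limited loads and decentralized controllers remain open.

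## Appendix A. Justification of Proposition 2

*Step 1: the adjoint solutions tend to zero.* By (10), $v^e$ is strictly inside the band. Let $q_k^e=p_k^0/(v_k^e(2-v_k^e))$. The ratio $q_k^e/p_k^0$ lies in $[1,1/(1-\epsilon^2))$. Since $\delta>\epsilon$ and $p_k^0\ne0$, each $q_k^e$ has distance at least some $\beta>0$ from both $q_k^-$ and $q_k^+$.

By (2) and (7), with $y=B^\top z_j(s)$,

$$\partial_s\phi_j(s,x^e)=\sum_k\big(\psi_k(y)-q_k^ey_k\big)(2-v_k^e)\ge\beta(1-\epsilon)\|y\|_1. \tag{14}$$

The function $\phi_j(s,x^e)$ is bounded above, so $y$ is integrable on $[0,\infty)$. The matrix $D^{-1}A^\top$ is similar to $(D^{-1}A)^\top$ and is therefore Hurwitz. Thus (6) is a stable linear system with an integrable input, and $z_j(s)\to0$.

*Step 2: constants.* Choose a norm with $\|e^{D^{-1}At}\|\le e^{-\alpha t}$ for some $\alpha>0$, and let $\|\cdot\|_*$ be its dual. By Step 1, $W$ is Lipschitz with constant $L=\sup_{j,s}\|Dz_j(s)\|_*$.

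The injected currents in (5) are bounded in the band. Hence there is $K_0$ such that the difference $\zeta$ of any two solutions in the band satisfies

$$\|\zeta(t+h)\|\le e^{-\alpha h}\|\zeta(t)\|+K_0. \tag{15}$$

In particular, $\mathcal R$ is bounded. Lemma 2a) gives $W\le J^*$ on $\mathcal R$. Set

$$\mu=\epsilon-J^*,\qquad K=4K_0+\operatorname{diam}\mathcal R,\qquad \lambda=\min\{1,\ \mu/(LK)\}.$$

Choose $T$ such that $e^{-\alpha T}\le1/4$ and $K\|Dz_j(s)\|_*\le\mu/3$ for all $j$ and all $s\ge T$.

*Step 3: extrapolation.* Let $\xi=x-x^r$. Call $M\ge1$ *admissible at time $t$* if

$$W\big(x^r(t)+M\xi(t)\big)<\epsilon\qquad\text{and}\qquad M\|\xi(t)\|\le K.$$

Suppose this holds. By Lemmas 1c) and 2a), the curve $\hat x=x^r+M\xi$ solves (5) and stays in the band from time $t$ onward. By (15), $M\|\xi\|\le2K$ at all later times, and $M\|\xi(t+T)\|\le K/2$. By (9),

$$\phi_j(s,\hat x(t+T))\le\phi_j(s+T,\hat x(t))\le W(x^r(t))+K\|Dz_j(s+T)\|_*\le J^*+\mu/3.$$

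Replacing $M$ by $(1+\lambda)M$ at time $t+T$ raises $W$ by at most $L\lambda K/2\le\mu/2$. Thus $(1+\lambda)M$ is admissible at time $t+T$.

*Step 4: conclusion.* If $\xi(0)=0$, the two solutions coincide. Otherwise, let

$$r=\min\{K,\ \mu/(2L)\},\qquad M_0=\max\{1,\ r/\|\xi(0)\|\}.$$

If $M_0=1$, it is admissible at time 0 because both initial states lie in $\mathcal R$. If $M_0>1$, it is admissible by the Lipschitz bound on $W$. Induction gives, for every integer $i\ge0$ and all $t\ge iT$,

$$\|\xi(t)\|\le\frac{2K}{M_0(1+\lambda)^i}\le\frac{2K}{r}(1+\lambda)^{-i}\|\xi(0)\|.\qquad∎$$

## Appendix B. Justification of Theorem 2

Here "poly" denotes a quantity bounded by a polynomial in $N$ whose coefficients depend only on $\epsilon$ and $\delta$. An *in-band trajectory* is a solution of (5) from $\mathcal X^{\rm o}$, followed while it stays in the band. Along it,

$$\frac{d}{dt}\,x^\top Dx\le-\|x\|_2^2/N+\mathrm{poly}\cdot\|x\|_2.$$

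Hence $\|x\|_\infty$ and $\|\dot x\|_\infty$ are at most some $K=\mathrm{poly}$, uniformly over $N$-bounded designs.

*The scheme.* For each $j$, apply the explicit Euler method with step $h\le1$ to (6) and to the integral in $\phi_j$. Denote the iterates by $z^i$. Stop at the first index $i_*$ at which one of the following holds:

1. $|Dz^{i_*}|^\top\bar x\ge2$;
2. $i_*h\ge T$;
3. $4K\|Dz^{i_*}\|_1\le\mu$.

Report infeasibility if some run stops by rule 1 or rule 2. The values of $T$ and $h$ are fixed below. By rule 1, every iterate has norm at most poly.

Let $\hat z$ and $\hat\phi_j$ be the piecewise-linear interpolants in $s$. On the $i$-th step, $\hat\phi_j$ satisfies (7) with $z^i$ on the right-hand side. It therefore satisfies (8) with $y=B^\top z^i$ and the additional term $(\hat z-z^i)^\top D\dot x$. On in-band trajectories, this term is at most $h\cdot\mathrm{poly}$ in absolute value.

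Choose $h$ so that the integral of this bound over a time $T+1$ is at most $\mu/2$. For $s\le i_*h$, every in-band trajectory then satisfies

$$\phi_j(0,x(t+s))\le\hat\phi_j(s,x(t))+\mu/2. \tag{16}$$

If $q$ is selected by the signs of $B^\top z^i$ as in Lemma 2b), and the trajectory stays in the band, then

$$|\phi_j(0,x(s))-\hat\phi_j(s,x(0))|\le\mu/2. \tag{17}$$

*Designs with $J^*<\epsilon$.* All solutions of (5) from $\mathcal X^{\rm o}$ have $\|v-\mathbf 1\|_\infty\le J^*$. By (17), $|\hat\phi_j(s,x)|\le J^*+\mu/2<2$ on $\mathcal X^{\rm o}$. This excludes rule 1, and it gives $\hat J\le J^*+\mu/2$.

Since $\mathcal X^{\rm o}$ lies in the band, $|v_k^e-1|\le\epsilon-1/N$. Hence $\beta\ge1/\mathrm{poly}$ in (14). That inequality also holds for $\hat\phi_j$, with $y=B^\top z^i$, so

$$h\sum_{i<i_*}\|B^\top z^i\|_1\le\mathrm{poly}.$$

For sufficiently small $h=1/\mathrm{poly}$, and for all smaller steps, the matrix $I+hD^{-1}A^\top$ has norm at most $1-h/\mathrm{poly}$ in the norm $(z^\top Dz)^{1/2}$. Summing the resulting inequalities for the Euler recursion gives

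$$h\sum_{i<i_*}\|Dz^i\|_1\le\mathrm{poly}.$$

Each of these iterates fails rule 3, so $i_*h\le\mathrm{poly}/\mu$, independently of $h$. Choosing $T$ above this bound excludes rule 2. A report of infeasibility is therefore correct.

*The opposite inequality.* Suppose all runs stop by rule 3, and take any $N$-bounded design. If $\mathcal X^{\rm o}$ is not strictly inside the band, the terms with $s=0$ give $\hat J\ge\epsilon$ and $J^*\ge\epsilon$.

Otherwise, Lemma 2 shows that $\min\{J^*,\epsilon\}$ is the supremum of $\|v-\mathbf 1\|_\infty$ over in-band trajectories. Let $S=i_*h$ for run $j$. For $t\le S$, (16) gives $\phi_j(0,x(t))\le\hat J+\mu/2$. For $t>S$, (16) and rule 3 give

$$\phi_j(0,x(t))\le\hat\phi_j(S,x(t-S))+\mu/2\le\hat\phi_j(S,x^e)+\mu\le\hat J+\mu.$$

Thus $\min\{J^*,\epsilon\}\le\hat J+\mu$. Together with the previous bound, this proves the error estimate.

The number of steps is polynomial in $N$ and $1/\mu$. Each step multiplies by a rational matrix, and these matrices have a common denominator of polynomial length. Exact arithmetic therefore takes polynomial time. ∎

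## Appendix C. Justification of Theorem 3

Approximating the value of a maximum cut within any factor below $17/16$ is NP-hard [19]. Consider a graph with $m$ edges and no isolated vertices, and let $\mathrm{OPT}\ge1/2$ be the largest fraction of its edges in a cut. Given $\kappa\in[1/2,1]$, it is NP-hard to distinguish

$$\mathrm{OPT}\ge\kappa\qquad\text{from}\qquad\mathrm{OPT}\le\kappa-1/40.$$

Indeed, trying all multiples of $1/m$ for $\kappa$ would approximate OPT within the factor $21/20$.

Let $\theta>0$ be a sufficiently small rational number that depends only on $\epsilon$ and $\delta$. Set $\nu=\theta^3/m$. All constants in $O(\cdot)$ below are absolute.

*Step 1: the network.* Each vertex $a$ gives two source buses $a^+$ and $a^-$, with source resistance 1. Each edge $\{a,b\}$ gives two load buses $ab$ and $ba$. There is one further load bus, numbered 0.

| Bus | Capacitance | Shunt conductance | Steady-state voltage |
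|---|---|---|---|
| $a^\pm$ | $1$ | $\nu$ | $1$ |
| $ab$ | $\nu$ | $2\theta\nu$ | $1-3\theta$ |
| $0$ | $\nu^2$ | $\nu^3$ | $1-3\theta-3\nu/2$ |

| Line | Resistance | $L/R$ | Scaled current deviation |
|---|---|---|---|
| $a^+\to ab$ and $b^-\to ab$ | $2/\nu$ | $\nu$ | $f=R\,\Delta i$ |
| $ab\to0$ | $2m/\nu^2$ | $\nu$ | $f=R\,\Delta i$ |
| $a^-\to a^+$ | $1/\nu$ | $1/\nu$ | $g_a=\Delta i$ |
| one source bus $\to0$ | $1/\nu^3$ | $1/\nu$ | $g_0=\Delta i/\nu^2$ |

Ohm's law defines the steady-state currents, and (2) then defines $u$ and $p^0$. The nominal load currents $I_k=-p_k^0/v_k^e$ are

$$I_{ab}=\nu\big(\theta+O(\theta^2)\big),\qquad I_0=\nu^3\big(1/2+O(\theta)\big). \tag{18}$$

Let $d$ denote the voltage deviations from the operating point. Set

$$\bar g=0.9\epsilon,\qquad \chi=\frac{\bar g^2}{1-\bar g^2},\qquad \tau=\chi\kappa-\frac{\epsilon^2}{250},\qquad \bar g_0=\epsilon-\theta(3+\tau).$$

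Then $0.81\epsilon^2\le\chi<0.1$. The operating range is given by $|g_a|\le\bar g$, $|g_0|\le\bar g_0$, and $|d|,|f|\le\nu$.

For small $\theta$, condition (3) holds. All data are rational and $N$-bounded, with $N$ polynomial in $m$.

*Step 2: reduced equations.* Let $p_k(t)=\rho_k(t)p_k^0$, with $0\le\rho_k\le1+\epsilon^2/100$. We work up to the first time at which some $|d_k|$ reaches $1/2$. The line equations are

$$\nu\dot f=-f+(d_{\rm tail}-d_{\rm head}),\qquad \dot g=-\nu g+\nu^2(d_{\rm tail}-d_{\rm head}).$$

They give $|f|\le1$, $|g(t)|\le|g(0)|+\nu$ and $\dot g=O(\nu)$. Dividing each bus equation by its capacitance gives $\dot d=O(1)$.

The error $r=f-(d_{\rm tail}-d_{\rm head})$ therefore satisfies $\dot r=-r/\nu+O(1)$ and $r(0)=O(\nu)$. Hence $r=O(\nu)$. With $F_{ab}=\rho_{ab}v_{ab}^e/v_{ab}-1$, the bus equations become

$$\begin{aligned}
\dot d_{a^\pm}&=-d_{a^\pm}\pm g_a+O(\theta^2),\\
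\dot d_{ab}&=-d_{ab}+\tfrac12(d_{a^+}+d_{b^-})-\theta(F_{ab}+2d_{ab})+O(\theta^2),\\
\dot d_0&=-d_0+\bar d+g_0+O(\theta^2).
\end{aligned}$$

Here $\bar d$ is the average of $d_{ab}$ over the $2m$ edge buses. Let $\bar F$ be the corresponding average of $F_{ab}$.

Define $(\mathcal Lg)(t)=\int_0^te^{-(t-s)}g(s)\,ds$. This operator has a nonnegative kernel of mass at most one. The first two equations give

$$d_{a^\pm}=\pm\mathcal Lg_a+O(\theta^2),\qquad d_{ab}=\ell_{ab}+O(\theta),\qquad \ell_{ab}:=\tfrac12\mathcal L^2(g_a-g_b).$$

Since $\ell_{ba}=-\ell_{ab}$, we have $\bar d=O(\theta)$. The source-bus terms cancel in the same way when the second equation is averaged. This gives $\dot{\bar d}=-\bar d-\theta\bar F+O(\theta^2)$, and hence

$$v_0-1=\mathcal Lg_0-\theta\big(3+\mathcal L^2\bar F\big)+O(\theta^2). \tag{19}$$

All voltage deviations are thus at most $\epsilon+O(\theta)<1/2$, so these estimates hold for all time. In addition, $|v_{ab}-1|\le0.9\epsilon+O(\theta)$. Only bus 0 can leave the band.

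*Step 3: the cut.* Pairing $ab$ with $ba$ gives

$$\frac1{2m}\sum_{ab}\frac{v_{ab}^e}{v_{ab}}=\frac1m\sum_{\{a,b\}}\frac1{1-\ell_{ab}^2}+O(\theta). \tag{20}$$

The sum on the right is a convex function of the variables $\mathcal L^2g_a\in[-\bar g-\nu,\bar g+\nu]$. Its maximum is attained at a vertex of this cube, which represents a cut. Hence (20) is at most $1+\chi\,\mathrm{OPT}+O(\theta)$.

*Step 4: the case $\mathrm{OPT}\ge\kappa$.* Use nominal loads. Set $g_a(0)=\pm\bar g$ according to a maximum cut, set $g_0(0)=-\bar g_0$, and set all other deviations to zero.

On $[0,1/\theta]$, each $g$ changes by $O(\theta^2)$. By (20), $\bar F\ge\chi\kappa-O(\theta)$ on the second half of this interval. At $t=1/\theta$, equation (19) gives

$$1-v_0\ge\bar g_0+\theta(3+\chi\kappa)-O(\theta^2)=\epsilon+\frac{\theta\epsilon^2}{250}-O(\theta^2)>\epsilon.$$

This is case a) of the theorem.

*Step 5: the case $\mathrm{OPT}\le\kappa-1/40$.* For every allowed load signal and initial state, Step 3 gives

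$$-1\le\bar F\le\Big(1+\frac{\epsilon^2}{100}\Big)\Big(1+\chi\kappa-\frac{\chi}{40}\Big)-1+O(\theta)\le\tau-\frac{\epsilon^2}{200}+O(\theta).$$

The last step uses $\chi/40\ge0.02\epsilon^2$ and $1+\chi\le1.1$. The upper bound is positive, so $\mathcal L^2\bar F$ obeys the same two bounds. By (19),

$$|v_0-1|\le\epsilon-\frac{\theta\epsilon^2}{200}+O(\theta^2).$$

For small $\theta$, all load voltages keep the band with margin $\mu=\theta\epsilon^2/400$.

Finally, let the loads be nominal and write $\xi=x-x^e$. Then

$$\frac{d}{dt}\,\tfrac12\xi^\top D\xi=\xi^\top A\xi+\sum_k\frac{I_k}{v_k}\,d_k^2.$$

Since $v_k\ge2/3$, equation (18) shows that $I_k/v_k$ is at most $3/4+O(\theta)$ times the shunt conductance at bus $k$. The energy therefore decays exponentially. This is case b). ∎

## Appendix D. Justification of Theorem 4

Let $h(v)=v+1/v-2$. On the band, $0\le h\le\epsilon^2/(1-\epsilon)\le\epsilon\Lambda$ and $|h'|\le\Lambda$. System (1) is exactly (11) with

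$$\omega_k=\frac{p_k/p_k^0-1}{v_k}+h(v_k)-h(v_k^e). \tag{21}$$

Under either hypothesis of the theorem, $v^e$ lies in the band. While $v$ also lies in the band, (21) gives two implications:

- If $p\in\mathcal P_\rho$, then $\|\omega\|_\infty\le\bar\omega$.
- Every $\omega$ with $\|\omega\|_\infty\le\bar\omega$ is produced by some $p\in\mathcal P_{\rho^+}$, because $(1+\epsilon)\big(\bar\omega+\epsilon^2/(1-\epsilon)\big)=\rho^+$.

By variation of constants, the left-hand side of (12) is exactly the supremum of $a_l^\top(x,u)$ for the linear loop. The supremum is over all times, all $|\xi(0)|\le\bar x$, and all signals with $\|\omega(t)\|_\infty\le\bar\omega$.

*Part a).* Until it reaches the boundary of the band, a true trajectory is one of these linear trajectories. By (12), it never reaches the boundary, and it obeys all limits with a uniform margin.

Let $\Gamma$ be the peak-to-peak gain of the linear loop from $\omega$ to $v-v^e$. For each bus, take the band limit for which $\pm(v_k^e-1)\ge0$, and let $t\to\infty$ in (12). This gives $\bar\omega\Gamma<\epsilon$, and hence $\Lambda\Gamma<1$.

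The linear loop is exponentially stable. The last inequality therefore persists when its impulse response is weighted by $e^{\gamma t}$, for small $\gamma>0$. Once $p=p^0$, equation (21) gives $|\omega|\le\Lambda|v-v^e|$.

Apply the weighted convolution inequality on finite intervals starting at $t_0$. It bounds $e^{\gamma(t-t_0)}\|v(t)-v^e\|_\infty$ by a constant times the norm of the closed-loop deviation at $t_0$. The same kind of bound holds for $\omega$, and therefore for the whole deviation.

*Part b).* Connect the given controller to (11). Take any $|\xi(0)|\le\bar x$ and any signal with $\|\omega(t)\|_\infty\le\bar\omega$. While the resulting trajectory stays in the band, it is a true trajectory with $p(t)\in\mathcal P_{\rho^+}$. By safety, it never reaches the boundary, and it obeys all limits with a uniform margin. In particular, the linear map from $\omega$ to $v-v^e$ is bounded-input bounded-output stable.

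The static feedback $\omega=[h'(v^e)](v-v^e)$ turns the linear loop into the closed-loop Jacobian, which is Hurwitz. Hence the linear loop is stabilizable from $\omega$ and detectable from $v-v^e$. A stabilizable and detectable realization of a stable transfer matrix is internally stable.

The controller therefore has a parameter $\Theta$. Since (12) is the exact worst case of the linear loop, this parameter satisfies (12). ∎
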